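# The Parlett–Reinsch Algorithm Has Worst-Case Runtime $n^{\Theta(\log n)}$ on Bounded-Degree Zero-One Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne's matrix balancing algorithm was recently shown to run in near-linear time. Numerical libraries use the form of it due to Parlett and Reinsch, which rounds scaling factors to powers of two and skips updates that gain at most 5%. We determine the worst-case runtime of this form, with cyclic updates and exact arithmetic, on zero-one matrices whose rows and columns have at most a (large) constant number of nonzeros. It is $n^{\Theta(\log n)}$. In particular, no polynomial in the dimension $n$ and the conditioning $\kappa$ bounds the runtime. The lower bound also applies to the time needed to reach a small constant $\ell_1$ imbalance, which Osborne's algorithm reaches in $O(\log n)$ cycles. The matching upper bound is a special case of a bound of $\exp(O(\log^2\kappa\,\log\Delta))$ updates for irreducible matrices of maximum degree $\Delta$.

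## 1 Introduction

A non-negative $n\times n$ matrix $A$ is *balanced* by a positive diagonal matrix $D$ if the row sums $r_i$ of $M=DAD^{-1}$ equal its column sums $c_i$. Eigenvalue solvers routinely balance their input first. The standard method goes back to Osborne [11]. It cycles through the indices $i=1,\dots,n$ and multiplies $D_{ii}$ by $\sqrt{c_i/r_i}$.

Cai, Altschuler and Diakonikolas [2] proved that this method is fast. Let $m$ be the number of nonzeros of $A$, and let $\kappa$ be the sum of the entries divided by the smallest nonzero entry. Suppose that $A$ is *balanceable*, meaning that its directed graph is strongly connected, and let $\mathtt d$ be the diameter of that graph. They show that the imbalance

$$
\frac{\|r-c\|_1}{\sum_{ij}M_{ij}} \tag{1}
$$

drops to $\epsilon$ within $O(\epsilon^{-1}\min\{\epsilon^{-1},\mathtt d\}\log\kappa)$ cycles, each costing $O(m)$ operations. The bound still holds if the numbers $\log D_{ii}$ are truncated to accuracy $\Theta(\epsilon^2)$.

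The routines in EISPACK and LAPACK round much more coarsely. Following Parlett and Reinsch [14] (see [7] for pseudocode), they choose the power of two $f$ that minimizes $fr_i+c_i/f$. They multiply $D_{ii}$ by $f$ only if this minimum is less than $0.95(r_i+c_i)$, and they stop after a cycle in which nothing changes. The authors of [2] regard the rounding as a minor modification, and offer their finite-precision theorem as support for it.

How much of the guarantee carries over to this algorithm? The simplest test case is a sparse zero-one matrix. Here $\kappa=m=O(n)$, and every row sum is already within a constant factor of its column sum. Even a very weak analogue of the bound in [2], with $\log\kappa$ replaced by a power of $\kappa$, would give a polynomial runtime on such inputs.

### 1.1 Contribution

We show that no such analogue holds, and we find the correct order of growth. Let $\Delta$ be the maximum, over $i$, of the number of nonzeros in row $i$ and column $i$ together. Throughout, arithmetic is exact and the exponent range is unbounded, so overflow guards play no role.

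**Theorem 1 (Main result).** *There are constants $c_0,\Delta_0>0$ such that, for all large $n$, some balanceable zero-one matrix of dimension at most $n$ with $\Delta\le\Delta_0$ makes the Parlett–Reinsch algorithm run for at least $n^{c_0\log n}$ cycles.*

**Theorem 2 (Upper bound).** *On every balanceable matrix, and for every order of visiting the indices, the Parlett–Reinsch algorithm changes $D$ at most*

$$
\exp\Big(O\big(\log\kappa\cdot\min\{\mathtt d,\ \log\kappa\,\log\Delta\}\big)\Big)
$$

*times.*

Thus for each fixed degree bound $\Delta\ge\Delta_0$, the worst-case number of cycles is $\kappa^{\Theta(\log\kappa)}$. On zero-one matrices with that degree bound it is $n^{\Theta(\log n)}$. The constants in the construction are large, and we make no claim about typical inputs.

Section 3.3 gives three further results.

1. The stopping rule is not the only obstacle. The algorithm can eventually reach imbalance $n^{-\Omega(1)}$ and yet need $n^{\Omega(\log n)}$ cycles to get below a small constant.
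2. The 5% rule is essential to Theorem 2. Without it, zero-one matrices of unbounded degree can require $2^{\Omega(n^{1/4})}$ cycles.
3. The same updates, performed in a two-phase order, meet the same stopping rule in $O(m\log^2\kappa\log\Delta)$ operations.

**Analysis overview.** Rounding turns each index into a threshold element. Networks of such elements can run a $K$-bit counter, but the counter uses weights that range over $2^{\Theta(K)}$. If these weights have to be present in the input, then $K=O(\log\kappa)$ and the resulting lower bound is only polynomial.

The main idea is to let the algorithm produce the weights itself. On a suitable directed path of length $\ell$, with entries in a range of $2^{O(\ell)}$, the algorithm builds a scaling factor of size $2^{\Theta(\ell^2)}$. We attach such paths to a circuit whose entries are all of constant size. During a warm-up period, the paths pull the circuit's entries apart until they are exactly the weights of a counter with $\Theta(\log^2\kappa)$ bits. A timer then starts the counter. Neighboring entries of the input have bounded ratios, which lets us replace weights by edge counts in a graph of bounded degree.

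The upper bound shows that, at bounded degree, no mechanism produces scaling factors beyond $2^{O(\log^2\kappa)}$. We reweight the usual potential so that it penalizes large scaling factors. The weight varies so slowly that the 5% gain of each update pays for it.

### 1.2 Further Related Work

**Runtime bounds for balancing.** Polynomial bounds for versions of Osborne's algorithm begin with Schulman and Sinclair [16] in the $\ell_\infty$ norm and Ostrovsky, Rabani and Yousefi [12] in $\ell_p$ norms. A near-linear bound for random updates is due to Altschuler and Parrilo [1]. A variant that balances every index to small relative error in polynomial time is given in [13]. None of these analyses covers rounding to powers of two.

The published lower bounds that we know of concern unrounded updates and are polynomial. They are $\Omega(n^3)$ updates on a directed cycle at high accuracy [3], and $\Omega(\epsilon^{-1/2})$ updates on a $4\times4$ matrix [12]. It is known that moderate entries can force extreme exact scalings [8]. The $\mathtt d$ term in Theorem 2 follows from the standard bound on the range of the iterates [1, 12]. The new part is the other term.

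**Slow threshold networks.** Exponentially long runs of symmetric threshold networks with exponentially large weights are classical [5, 6, 10]. So is the evaluation of circuits using geometrically decreasing weights [15]. Our counter adapts these ideas to the Parlett–Reinsch thresholds. We store each bit together with its complement, a standard way to remove negations; see [9] for its use in Boolean networks.

**Monotonicity.** The warm-up analysis is a least action argument of the kind used for sandpiles [4]. Schulman and Sinclair [16] introduced separate raising and lowering phases for matrix balancing, and Corollary 1 uses their schedule.

## 2 Preliminaries

**Notation.** Matrices are non-negative with zero diagonal, and we view a nonzero entry $(i,j)$ as a weighted edge $i\to j$. Fix an integer radix $\beta\ge2$. For $u\in\mathbb Z^n$, let

$$
M_{ij}(u)=A_{ij}\beta^{u_i-u_j},\qquad \varphi(u)=\sum_{ij}M_{ij}(u),\qquad q_i(u)=\frac{c_i(u)}{r_i(u)},
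$$

where $r_i(u)$ and $c_i(u)$ are the row and column sums of $M(u)$. We call $q_i$ the *ratio* of index $i$.

**The algorithm.** Fix a rational number $\theta$ such that

$$
\theta>\beta,\qquad H:=\frac{\theta^2}{\beta^2}<\frac{1+\beta}{2}. \tag{2}
$$

Note that $\theta<\beta^2$. Index $i$ is *stable* if $1/\theta\le q_i\le\theta$.

> **Algorithm 1 (Parlett–Reinsch).** Start from $u=0$ and visit $i=1,\dots,n$ cyclically. If the visited index is unstable, *move* it: add to $u_i$ an integer $k$ with $1/\beta\le q_i\beta^{-2k}\le\beta$. Stop after a cycle with no move.

Ties in the choice of $k$ are broken by any fixed rule that depends only on $q_i$.

The algorithm of the introduction is the case $(\beta,\theta)=(2,7/3)$. Indeed, $2r+c/2<0.95(r+c)$ holds exactly when $c/r>7/3$, and longer moves always pass the test, as the proof of Lemma 1 shows. The $\ell_2$ versions are obtained by squaring the entries, which leaves a zero-one matrix unchanged. They have $\beta=4$, with $\theta=61/14$ if the test is applied to squared norms and $\theta=49/9$ if it is applied to norms. All three pairs satisfy (2). Our proofs cover every pair satisfying (2), and all constants may depend on the pair.

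The following properties are immediate from the definitions.

**Fact 1.** *The ratio $q_i(u)$ is nondecreasing in $u_j$ for $j\ne i$, and is unchanged when a constant is added to all coordinates. Adding $k$ to $u_i$ multiplies it by $\beta^{-2k}$. A visited index moves by $+1$ if $\theta<q_i<\beta^3$, and by $-1$ if $\beta^{-3}<q_i<1/\theta$.*

**Lemma 1 (Descent Lemma).** *There is a constant $\xi>0$ such that moving index $i$ by $k$ multiplies $r_i+c_i$ by at most $\beta^{-4\xi|k|}$. In particular, every move decreases $\varphi$.*

*Proof.* By symmetry, assume $k\ge1$. The factor is $(q_i\beta^{-k}+\beta^k)/(q_i+1)$, which is decreasing in $q_i$. If $k=1$, it is at most $(\theta/\beta+\beta)/(\theta+1)$, and this is less than $1$ because $\theta>\beta$. If $k\ge2$, then $q_i\ge\beta^{2k-1}$, so the factor is at most $(1+\beta)\beta^{-k}\le(3/4)^{k-1}$. ∎

## 3 Worst-Case Runtime of the Parlett–Reinsch Algorithm

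### 3.1 Proof of Theorem 1

We first build a slow threshold network. We then embed it in a weighted matrix, analyze the warm-up, and remove the weights.

Fix rationals $\alpha,\mu$ and a positive integer $s$ such that, with $\delta=\beta^{-s}$,

$$
1+3\beta^2\delta<\alpha<\frac{1+\beta}{2H},\qquad \frac{\theta}{\beta}<\mu<\beta .
$$

In particular $1<\alpha<\beta$. Let $Z$ be a sufficiently large integer constant. Through the proof of Lemma 5, constants hidden in $O(\cdot)$ do not depend on $Z$. The only growing parameter is the number $K$ of levels in the counter.

#### The network

A *network* has nodes $x$ with states $\sigma_x\in\{0,1\}$ (off and on), thresholds $t_x>0$, and symmetric weights $W_{xy}\ge0$ with $W_{xx}=0$. The *field* at $x$ is

$$
S_x=\sum_y W_{xy}\beta^{\sigma_y}.
$$

When visited, $x$ becomes on if $S_x<t_x$, becomes off if $S_x>Ht_x$, and otherwise keeps its state.

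Our nodes are the integers $-F,\dots,J$. Here $J=11K+2$, and $F\ge3$ is an odd number chosen later. Each cycle visits the nodes in the order $0,-1,\dots,-F,1,2,\dots,J$.

*The timer* is the path on $-F,\dots,0$, with all edge weights equal to $Z$. Initially its odd nodes are on and its even nodes are off. Its thresholds are

$$
t_{-F}=\frac{2Z}{1+\beta},\qquad t_0=\alpha Z,\qquad
t_x=\begin{cases}2\alpha Z,&x\text{ odd},\\ (1+3\beta)Z/2,&x\text{ even},\end{cases}\quad(-F<x<0).
$$

*The circuit* consists of the nodes $1,\dots,J$. Each circuit node $x$ has one or two *parents* among $0,\dots,x-1$, joined to it by edges of weight $\delta^x$. Let $P_x$ be the total weight of these edges. There are two kinds of circuit node.

- A *gate* has threshold $t_x=\alpha P_x$. A gate with one parent is an *inverter*.
- A *latch* has exactly three neighbors. These are one parent, the inverter $x+1$ whose parent is $x$, and a *trigger* $y\ge x+2$. The trigger edge has weight $\delta^{y+1}$, and
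$$
t_x=\delta^x+\beta\delta^{x+1}+\tfrac{1+\beta}{2}\,\delta^{y+1}.
$$

A *register* $\mathsf p$ consists of three consecutive nodes: a latch, an inverter $\bar{\mathsf p}$ of the latch, and an inverter $\mathsf p$ of $\bar{\mathsf p}$.

Node $1$ is an inverter of node $0$ and is named $\bar{\mathsf e}_1$. It is followed by levels $k=1,\dots,K$. Each level has eleven nodes, in the following order.

| Component | Parent(s) | Trigger |
|---|---|---|
| register $\mathsf p_k$ ("pause") | $\bar{\mathsf e}_k$ | $\bar{\mathsf f}_{k+1}$ |
| register $\mathsf r_k$ ("restart") | $\bar{\mathsf p}_k$ | $\mathsf f_{k+1}$ |
| register $\mathsf f_k$ ("finished") | $\bar{\mathsf r}_k$ | $\bar{\mathsf f}_{k+1}$ |
| gate $\mathsf n_k$ | $\bar{\mathsf e}_k,\ \mathsf p_k$ | none |
| gate $\bar{\mathsf e}_{k+1}$ | $\mathsf n_k,\ \mathsf r_k$ | none |

For a register, the table lists the parent and trigger of its latch. The last node $\mathsf f_{K+1}$ is an inverter of $\bar{\mathsf e}_{K+1}$, and $\bar{\mathsf f}_{K+1}$ is another name for $\bar{\mathsf e}_{K+1}$. Initially the barred nodes are on and all other circuit nodes are off. Let $\sigma^0$ denote the initial state of the whole network.

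Four properties can be read off from the construction.

- **(N1)** Adjacent nodes differ by at most $22$.
- **(N2)** A circuit node $x$ has at most three edges besides those to its parents. Each has weight at most $\delta^{x+1}\le\delta P_x$.
- **(N3)** Every circuit node satisfies $P_x<t_x\le\alpha P_x$, and hence $Ht_x<\frac{1+\beta}{2}P_x$.
- **(N4)** In $\sigma^0$, every circuit node that is off has a parent that is on. Every circuit node that is on is a gate whose parents are all off.

**Lemma 2 (Counter Lemma).**

*(a) In every state, every node satisfies $t_x/\beta\le S_x<\beta^2t_x$.*

*(b) Timer node $-F+j-1$ changes state exactly once, in cycle $j$. The circuit does not change during the first $F$ cycles.*

*(c) Node $\mathsf f_1$ first turns on in cycle $F+3\cdot2^K-2$, and it then stays on.*

*Proof.* (a) For a circuit node, (N2) gives $P_x\le S_x\le\beta(1+3\delta)P_x$, and the claim follows from (N3). In the timer, the field lies in $[Z,\beta Z]$ at node $-F$, in $[2Z,2\beta Z]$ at an interior node, and in $[Z,\beta(Z+\delta)]$ at node $0$. The claim follows by comparison with the thresholds.

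(b) Node $-F$ always has field at least $Z>Ht_{-F}$, so it turns off in the first cycle and stays off. After a visit, an interior odd node is on exactly when both its neighbors are off. An interior even node that is off stays off while both neighbors are on, and it is on after any visit at which some neighbor is off. Node $0$ takes the state opposite to node $-1$. Each timer node therefore changes at its first visit after its left neighbor changes, and never again. Since the timer is visited from right to left, one node changes per cycle.

Now consider a circuit node $x$. If some parent is on, then $S_x\ge\frac{1+\beta}{2}P_x>Ht_x$, so $x$ becomes off. If $x$ is a gate and all its parents are off, then $S_x\le(1+3\beta\delta)P_x<t_x$, so $x$ becomes on. Thus each gate computes the NOR of its parents. By (N4), the circuit is at rest while node $0$ is off.

(c) Consider a visit to a latch $x$ whose parent is off. At this moment the inverter $x+1$ has the state opposite to $x$. If $x$ is off, then

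$$
S_x=\delta^x+\beta\delta^{x+1}+\beta^{\sigma_y}\delta^{y+1},
$$

so $x$ turns on exactly when its trigger $y$ is off. If $x$ is on, then $S_x\le\delta^x+\delta^{x+1}+\beta\delta^{y+1}<t_x$, so it stays on.

Write $\mathsf e_k=\neg\bar{\mathsf e}_k$, and let $\mathsf f'_{k+1}$ be the value of $\mathsf f_{k+1}$ at the end of the previous cycle. In each cycle, level $k$ performs the assignments

$$
\begin{aligned}
\mathsf p_k&\leftarrow \mathsf e_k\wedge(\mathsf p_k\vee \mathsf f'_{k+1}),\\
\mathsf r_k&\leftarrow \mathsf p_k\wedge(\mathsf r_k\vee \neg\mathsf f'_{k+1}),\\
\mathsf f_k&\leftarrow \mathsf r_k\wedge(\mathsf f_k\vee \mathsf f'_{k+1}),\\
\mathsf e_{k+1}&\leftarrow(\mathsf e_k\wedge\neg\mathsf p_k)\vee\mathsf r_k
\end{aligned}
$$

in this order. The cycle ends with $\mathsf f_{K+1}\leftarrow\mathsf e_{K+1}$. In particular, one cycle with $\mathsf e_k=0$ returns level $k$ and all later nodes to their initial state.

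Let $T_{K+1}=1$ and $T_k=2T_{k+1}+2$. We claim that if level $k$ and all later nodes start in their initial state, and $\mathsf e_k=1$ in the next $T_k$ cycles, then $\mathsf f_k$ first turns on in the last of these cycles. This is clear for $k=K+1$. For the inductive step, put $T=T_{k+1}$.

- In cycles $1,\dots,T$, the three registers are off and $\mathsf e_{k+1}=1$. So $\mathsf f_{k+1}$ turns on in cycle $T$.
- In cycle $T+1$, the register $\mathsf p_k$ turns on and the other two stay off. Hence $\mathsf e_{k+1}=0$, and the later levels are reset.
- In cycle $T+2$, the register $\mathsf r_k$ turns on and $\mathsf e_{k+1}=1$ again. So $\mathsf f_{k+1}$ next turns on in cycle $2T+1$, and $\mathsf f_k$ turns on in cycle $2T+2$.

This proves the claim. Finally, $T_1=3\cdot2^K-2$, and $\mathsf e_1=1$ from cycle $F+1$ onward. The registers of level $1$ are therefore never reset. ∎

#### The weighted matrix

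We specify an integer vector $w\ge0$ and a matrix $B$, and set

$$
A_{ij}=B_{ij}\beta^{w_j-w_i},\qquad\text{so that } M(w)=B.
$$

The matrix $B$ contains the widely spread weights of the network. The vector $w$ is chosen to cancel that spread in $A$.

For each circuit node $x$ we need a *height profile* $h_{-\ell},\dots,h_\ell$, where $\ell=\ell_x$. Let $\rho=\lfloor\sqrt{3sx}\rfloor$. The sequence $1,2,\dots,\rho,\dots,2,1$ has sum $\rho^2\ge 3sx-2\rho$. By inserting at most two more terms, each next to an equal term, we make its sum $3sx$. Use the resulting sequence as the increments from $h_{-\ell}=0$ to $h_0=3sx$, and put $h_k=h_{-k}$. Then

$$
\ell_x=O(\sqrt x),\qquad h_{\pm(\ell-1)}=1,\qquad -2\le h_{k-1}-2h_k+h_{k+1}\le1 . \tag{3}
$$

For timer nodes put $\ell_x=0$. There are three kinds of index, and the weights listed below are the entries of $B$.

- **Frame.** There is an index $g_{x,k}$ for each node $x$ and each $|k|\le\ell_x$. Write $g_x=g_{x,0}$. Join $g_{x-1}$ and $g_x$ in both directions with weight $Z^2$. Join $g_{x,k-1}$ and $g_{x,k}$ in both directions with weight $Z^2\mu^{-k}$. On the frame, $w=0$.

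- **Ramps.** For each $x\ge1$ there is a directed path $v_{x,-\ell}\to\dots\to v_{x,\ell}$. Its endpoints are the frame indices $g_{x,-\ell}$ and $g_{x,\ell}$. Its interior indices are new, and we call them ramp indices. The edge entering $v_{x,k}$ has weight $Z\mu^{-k}$, and $w(v_{x,k})=h_k$. Write $v_x=v_{x,0}$ for the *summit*. For $x\le0$, let $v_x=g_x$.

- **Rails.** Each node $x$ has two indices $a_x$ and $b_x$, with
$$
B(a_x,b_y)=W_{xy}\beta^{\sigma^0_x+\sigma^0_y},\qquad B(g_x,a_x)=B(b_x,v_x)=\theta t_x\beta^{-\sigma^0_x}.
$$
For $x\le0$, both have $w=0$. For $x\ge1$,
$$
w(a_x)=sx+44s,\qquad w(b_x)=2sx+44s.
$$

The graph is strongly connected, because the frame is strongly connected and every other index lies on a path from the frame to the frame. We order the indices by listing the pairs $a_x,b_x$ in the visiting order of the network, followed by all other indices.

Let $V$ consist of the ramp indices and the rails of the circuit nodes, so that $w=0$ outside $V$. Choose $F$ to be the least odd integer with $F\ge\sum_{i\in V}w_i$. The dimension of $A$ is then polynomial in $K$.

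By (N1), an edge $i\to j$ at a rail of circuit node $x$ has $B_{ij}=\Theta(\beta^{-sx})$ and $w_j-w_i=sx+O(1)$. **Its weight in $A$ is therefore $\Theta(1)$.**

Call $u$ *tame* if $u=0$ on the frame, $0\le u\le w$ on the ramps, and $-1\le u\le w+1$ on the rails. In a tame state, the frame edges are symmetric. At each frame index, the other edges carry only an $O(1/Z)$ fraction of the weight. Hence *all frame indices are stable in every tame state*.

We say that $u$ *encodes* the network state $\sigma$ if

$$
u(a_x)=w(a_x)+\sigma_x-\sigma_x^0,\qquad u(b_x)=w(b_x)-\sigma_x+\sigma_x^0,
$$

and $u=w$ on all other indices. Such a vector is tame, and $w$ encodes $\sigma^0$.

**Lemma 3 (Simulation Lemma).** *Suppose that $u$ encodes $\sigma$. Then all frame and ramp indices are stable. Visiting $a_x$ and then $b_x$ produces the encoding of the state obtained by visiting $x$.*

*Proof.* A ramp index other than a summit has ratio $\mu$. A summit has one additional incoming edge, of weight $O(1)$, so its ratio lies in $[\mu,\mu+O(1/Z)]$. All these ratios lie in $(1,\beta)$.

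On the rails, $M(a_x,b_y)=W_{xy}\beta^{\sigma_x+\sigma_y}$ and $M(g_x,a_x)=M(b_x,v_x)=\theta t_x\beta^{-\sigma_x}$. Therefore

$$
q_{a_x}=\frac{\theta t_x}{\beta^{2\sigma_x}S_x}=\frac1{q_{b_x}}. \tag{4}
$$

Now apply Lemma 2(a) and Fact 1. If $\sigma_x=0$, then $1/\theta<q_{a_x}<\beta^3$. So $a_x$ moves by $+1$ if $S_x<t_x$, and otherwise stays. If $\sigma_x=1$, then $\beta^{-3}<q_{a_x}<\theta$. So $a_x$ moves by $-1$ if $S_x>Ht_x$, and otherwise stays. The indices $a_x$ and $b_x$ are not adjacent, so $b_x$ then makes the opposite move. ∎

#### The warm-up

The algorithm starts at $0$, which is far from any encoding. The next lemma provides three facts: nothing in $V$ moves down, nothing passes $w$, and the process cannot stall below $w$.

**Lemma 4.**

*(a) Every $i\in V$ satisfies $1/\beta<q_i(w)<\beta$.*

*(b) Every $i\in V$ satisfies $q_i(0)\ge1/\theta$.*

*(c) Every nonempty $U\subseteq V$ contains an index $i$ with $q_i(w-\mathbf 1_U)>\theta$.*

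*Proof.* In this proof $\sigma=\sigma^0$.

(a) Ramp indices were treated in Lemma 3. For the rails, use (N4), the gate estimates in Lemma 2, and (4). If $x$ is off, then $Ht_x<S_x<\beta^2t_x$, so $\theta/\beta^2<q_{a_x}<\beta^2/\theta$. If $x$ is on, then $t_x/\beta\le S_x<t_x$, so $\theta/\beta^2<q_{a_x}\le\theta/\beta$. In both cases $q_{a_x}$ and its reciprocal lie in $(1/\beta,\beta)$.

(b) By (3), the ratio of $v_{x,k}$ at $u=0$ is at least

$$
\mu\beta^{2h_k-h_{k-1}-h_{k+1}}\ge\mu/\beta>1/\theta.
$$

For a rail $i$, let $w_{\rm in}$ and $w_{\rm out}$ be the largest values of $w$ on its in-neighbors and out-neighbors. Then

$$
q_i(0)\ge q_i(w)\,\beta^{2w_i-w_{\rm in}-w_{\rm out}}.
$$

By (N1), $w_{\rm in}+w_{\rm out}$ is at most $2sx+88s$ for $i=a_x$, and at most $4sx+66s$ for $i=b_x$. Both bounds are at most $2w_i$, so the claim follows from (a).

(c) Suppose first that $U$ meets a ramp, and let $i$ be the first index of $U$ along that ramp. Passing from $w$ to $w-\mathbf 1_U$ multiplies the ramp edge entering $i$ by $\beta$. It does not increase the only edge leaving $i$. Hence $q_i(w-\mathbf 1_U)\ge\beta\mu>\theta$.

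Otherwise $U$ consists of rails. Let $x$ be the smallest node with a rail in $U$. Then no rail of a parent of $x$ lies in $U$.

If $a_x\in U$, its ratio at $w-\mathbf 1_U$ is

$$
\frac{\theta t_x\beta^{2-2\sigma_x}}{S'},\qquad\text{where } S'=\sum_yW_{xy}\beta^{\sigma_y+\mathbf 1_U(b_y)}.
$$

By (N2), the non-parents contribute at most $3\beta^2\delta P_x$ to $S'$. If $x$ is on, then (N4) gives $S'\le(1+3\beta^2\delta)P_x<t_x$. If $x$ is off, then $S'\le(\beta+3\beta^2\delta)P_x<\beta^2t_x$. In both cases the ratio exceeds $\theta$.

If $b_x\in U$, its ratio is

$$
\frac{\beta^{2+2\sigma_x}S''}{\theta t_x},\qquad\text{where } S''=\sum_yW_{xy}\beta^{\sigma_y-\mathbf 1_U(a_y)}.
$$

This exceeds $\theta$ exactly when $\beta^{2\sigma_x}S''>Ht_x$. Counting only the parents, $\beta^{2\sigma_x}S''$ is at least $\frac{1+\beta}{2}P_x$ if $x$ is off, and at least $\beta^2P_x$ if $x$ is on. Now apply (N3). ∎

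**Lemma 5 (Warm-up Lemma).** *For every $j\ge F$, the iterate of Algorithm 1 on $A$ after $j$ cycles encodes the state of the network after $j$ cycles.*

*Proof.* We show by induction on the visits that the following statements hold throughout the first $F$ cycles.

1. The frame indices and $a_0,b_0$ stay at $0$, and the other timer rails follow the network.
2. Every $i\in V$ satisfies $0\le u_i\le w_i$ and $q_i(u)\ge1/\theta$.

They hold initially by Lemma 4(b). While they hold, $u$ is tame, so the frame does not move. For $x<0$, the computation (4) involves only timer rails and frame indices, so these rails follow the network.

By Lemma 2(b), node $-1$ is on at each of the first $F$ visits to node $0$. The edges joining $a_0,b_0$ to $V$ have weight $O(1)$. So at these visits, both $q_{a_0}$ and $1/q_{b_0}$ equal $\theta\alpha/\beta+O(1/Z)$. This lies in $(1,\theta)$, and neither index moves. Thus statement 1 is preserved.

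The neighbors of $V$ outside $V$ are frame indices and $a_0,b_0$, and on these $u=w=0$. By statement 2, any move of an index $i\in V$ is upward. It leaves $q_i\ge1/\beta$ and does not decrease any other ratio. It cannot produce $u_i\ge w_i+1$, since Fact 1 and Lemma 4(a) would then give

$$
q_i(u)\le q_i(w)/\beta^2<1/\beta.
$$

Thus statement 2 is preserved.

Next suppose that one of these cycles starts with $u\ne w$ on $V$. Let $e=\max_{i\in V}(w_i-u_i)\ge1$, and let $U$ be the set of maximizers. On $V$ and its neighbors we have $u+(e-1)\mathbf 1\ge w-\mathbf 1_U$, with equality on $U$. By Fact 1 and Lemma 4(c), some $i\in U$ has $q_i(u)>\theta$. Its ratio cannot decrease before it is visited, so it moves in this cycle.

Since $F\ge\sum_{i\in V}w_i$, it follows that $u=w$ on $V$ after $F$ cycles. By Lemma 2(b), this proves the case $j=F$. Lemma 3 gives the remaining cases. ∎

#### Removing the weights

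The last step realizes $A$ as the quotient of an unweighted graph by an equitable partition.

**Lemma 6 (Lifting Lemma).** *Let $A$ be a balanceable integer matrix. Let $N_i$ be positive integers such that each nonzero $A_{ij}$ is divisible by both $N_i$ and $N_j$ and is at most $N_iN_j$. Then there is a balanceable zero-one matrix with dimension at most $\sum_iN_i$ and*

$$
\Delta\le\max_i\frac{r_i(0)+c_i(0)}{N_i},
$$

*on which Algorithm 1 runs for the same number of cycles as on $A$. The imbalance (1) after each cycle is also the same.*

*Proof.* Replace index $i$ by $N_i$ consecutive copies, numbered from $0$. For each nonzero $A_{ij}$ and each $e=0,\dots,A_{ij}-1$, draw an edge from copy $\lfloor eN_i/A_{ij}\rfloor$ of $i$ to copy $e\bmod N_j$ of $j$. There are no parallel edges, because $A_{ij}/N_i\le N_j$. Each copy of $i$ sends $A_{ij}/N_i$ of these edges, and each copy of $j$ receives $A_{ij}/N_j$ of them.

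If every copy of each index $j$ has the value $u_j$, then a copy of $i$ has row sum $r_i(u)/N_i$ and column sum $c_i(u)/N_i$. The copies of $i$ are pairwise nonadjacent and are visited consecutively. By induction, each of them makes the same moves as $i$.

The graph of $A$ carries a circulation that is positive on every edge. Spreading it evenly over the new edges gives such a circulation on the new graph. Hence every weakly connected component is strongly connected. Keep one component. By counting its edges between adjacent classes, we see that it contains the same positive fraction of the copies of each index. It therefore has all the stated properties. ∎

*Proof of Theorem 1.* By Lemmas 2(c) and 5, the iteration on $A$ makes a move in cycle $F+3\cdot2^K-2\ge2^K$. No earlier cycle is free of moves, since after such a cycle nothing would ever move again.

We now check that $A$ has a lift of bounded degree. The graph of $A$ has bounded degree. Moreover, the ratio of any two entries incident to a common index belongs to a finite set of rationals that does not depend on $K$:

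- The entries incident to rails, to summits, and to the indices $g_x$ take only boundedly many values.
- The ramp entries are $Z\mu^{-k}\beta^{h_k-h_{k-1}}$. By (3), consecutive ones have boundedly many possible ratios.
- Consecutive frame entries along $g_{x,\cdot}$ have ratio $\mu$. At each end of a ramp, the frame entry is $Z\beta^{\pm1}$ times the ramp entry.

Every entry is also a product of $O(\sqrt K)$ factors from a fixed finite set of rationals. Multiplying $A$ by a scalar does not affect the algorithm. We may therefore assume that its entries are integers of size $2^{O(\sqrt K)}$.

Let $N_i$ be the greatest common divisor of the entries in row $i$ and column $i$. Dividing these entries by $N_i$ gives the unique primitive integer vector proportional to them. There are boundedly many such vectors, so all the quotients are at most some integer constant $C$. Multiply $A$, and with it every $N_i$, by $C$. Then $A_{ij}/N_i\le C\le N_j$, so Lemma 6 applies.

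The resulting zero-one matrix has bounded degree and dimension $2^{O(\sqrt K)}$, and it requires at least $2^K$ cycles. Taking $K$ to be a small constant times $\log^2n$ completes the proof. ∎

### 3.2 Proof of Theorem 2

The key step is to bound the iterates without reference to the diameter.

**Proposition 1.** *After any sequence of moves starting from $u=0$, we have $\|u\|_\infty\le R$, where $R=O(\log^2\kappa\,\log\Delta)$.*

*Proof.* Normalize $A$ so that $\varphi(0)=1$, and let $L=\lceil\log_\beta\kappa\rceil$. The nonzero entries of $A$ lie in $[\beta^{-L},1]$. By Lemma 1, all entries of $M(u)$ stay at most $1$. With $\xi$ as in that lemma, put

$$
\nu=\frac{\xi}{\log_\beta\Delta},\qquad \Lambda=L+\frac{2L}{\nu}.
$$

For a height $y\in\mathbb R$ and a weight $z>0$, define $\omega(y,z)$ by

$$
\log_\beta\omega(y,z)=\max\Big\{0,\ \min\big\{\xi y/\Lambda,\ \nu(\Lambda+\log_\beta z)\big\}\Big\}.
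$$

Then $\omega(y,z)=1$ whenever $y\le0$ or $z\le\beta^{-\Lambda}$. Furthermore,

$$
\omega(y',z)\le\beta^{\xi|y'-y|/\Lambda}\,\omega(y,z), \tag{5}
$$

$$
(z/z')^{\nu}\,\omega(y,z')\le\omega(y,z)\le\omega(y,z')\qquad\text{for } z\le z'. \tag{6}
$$

We claim that no move increases the potential

$$
\Psi(u)=\sum_{(j,k):\,A_{jk}\ne0}M_{jk}\;\omega(u_j,M_{jk}).
$$

Fix an index $i$ and put $\pi=r_i+c_i$. Let $\Psi_i$ be the part of the sum that comes from edges incident to $i$. A move of $i$ changes only this part.

Consider an edge $j\to k$ incident to $i$. If $M_{jk}\le\beta^{-\Lambda}$, then $\omega(\cdot,M_{jk})\equiv1$. Otherwise

$$
u_k-u_j=\log_\beta(A_{jk}/M_{jk})\in[-L,\Lambda].
$$

In either case, by (5), $\omega(u_j,M_{jk})$ is within a factor $\beta^\xi$ of $\omega(u_i,M_{jk})$.

At most $\Delta$ edges $e$ are incident to $i$, and their weights sum to $\pi$. Convexity gives $\sum_e(M_e/\pi)^{1+\nu}\ge\Delta^{-\nu}=\beta^{-\xi}$. Combining these facts with (6), we obtain

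$$
\beta^{-2\xi}\,\pi\,\omega(u_i,\pi)\ \le\ \Psi_i\ \le\ \beta^{\xi}\,\pi\,\omega(u_i,\pi). \tag{7}
$$

Now let $i$ move by an integer $\tau\ne0$. By Lemma 1, $\pi$ is multiplied by at most $\beta^{-4\xi|\tau|}$. By (5), (6) and $\Lambda\ge1$, the quantity $\omega(u_i,\pi)$ is multiplied by at most $\beta^{\xi|\tau|}$. Applying (7) before and after the move shows that $\Psi_i$ is multiplied by at most $\beta^{3\xi-3\xi|\tau|}\le1$. This proves the claim, so $\Psi(u)\le\Psi(0)=1$.

Let $i$ maximize $u_i$. Any edge leaving $i$ has $M_{ik}\ge A_{ik}\ge\beta^{-L}$. Its term in $\Psi$ is at most $1$, so $\omega(u_i,\beta^{-L})\le\beta^L$. Since $\nu(\Lambda-L)=2L>L$, this forces $\xi u_i/\Lambda\le L$. Hence

$$
\max_iu_i\le R:=L\Lambda/\xi=O(\log^2\kappa\,\log\Delta).
$$

The same argument, applied to $A^\top$ and $-u$, gives $\min_iu_i\ge-R$. ∎

*Proof of Theorem 2.* Keep the normalization above. Since all entries are at most $1$, we have $u_j-u_k\le L$ along every edge $j\to k$. Together with Proposition 1, this gives

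$$
\max_i u_i-\min_i u_i\le R':=\min\{\mathtt dL,\,2R\}.
$$

So every nonzero entry stays at least $\beta^{-L-R'}$. By Lemma 1, each move decreases $\varphi$ by at least $(1-\beta^{-4\xi})\beta^{-L-R'}$. As $0<\varphi\le1$, there are $O(\beta^{L+R'})$ moves. ∎

### 3.3 Discussion and extensions

Theorem 1 measures the time until the algorithm stops, whereas [2] measures the time until the imbalance (1) is small. One might suspect that the late cycles only adjust negligible entries, so that an iteration cap would lose nothing. The next result rules this out. Its proof is in Appendix A.

**Theorem 3 ($\ell_1$ imbalance).** *For a constant $\epsilon_0>0$ and suitable $c_0,\Delta_0$, the matrices in Theorem 1 can be chosen with two further properties. The imbalance (1) exceeds $\epsilon_0$ after each of the first $n^{c_0\log n}$ cycles, and it is $n^{-\Omega(1)}$ when the algorithm stops.*

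On these matrices, Osborne's algorithm reaches imbalance $\epsilon_0$ in $O(\log n)$ cycles, by [2, Theorem 1]. There is no conflict with the finite-precision result [2, Theorem 2], whose grid becomes finer as $\epsilon$ decreases. Theorem 3 shows that the grid cannot be fixed at powers of two, even on inputs where the rounded algorithm does attain the target accuracy.

The proof of Theorem 2 relied on the guaranteed gain of each move. Dropping the 5% rule amounts to setting $\theta=\beta$, which turns Algorithm 1 into exact cyclic coordinate descent for $\varphi$ on $\mathbb Z^n$. This version has a much larger worst case.

**Theorem 4 (Rounding without the 5% rule).** *If $\theta=\beta$, then for all large $n$ there is a balanceable zero-one matrix of dimension at most $n$, with no bound on its degree, on which Algorithm 1 runs for $2^{\Omega(n^{1/4})}$ cycles.*

*Proof.* The proofs of Lemmas 2–6 use only $\theta\ge\beta$. They use only two properties of the sequence $\mu^{-k}$. Its consecutive ratios lie in $(\theta/\beta,\mu]$ for a constant $\mu<\beta$, and its terms next to the summit are $\Theta(1)$. They do not use the bound on $\ell_x$ in (3).

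Since now $\theta/\beta=1$, we may replace $\mu^{-k}$ by $2-k/(6sJ)$ in both the ramps and the frame. We take $\ell_x=3sx$ and $h_k=\ell_x-|k|$. The consecutive ratios then lie in $(1,3/2]$, and the last two conditions in (3) hold.

The matrix $A$ now has dimension $O(K^3)$. After clearing denominators, its entries are integers bounded by some $N=O(K)$. Apply Lemma 6 to $NA$ with all $N_i=N$. This gives a zero-one matrix of dimension $O(K^4)$ that requires at least $2^K$ cycles. ∎

Finally, the counter depends on interleaving upward and downward moves. Separating them, as in [16], restores a near-linear bound.

**Corollary 1 (Two-phase order).** *On a balanceable matrix, first move indices with $q_i>\theta$ until none remain. Then move indices with $q_i<1/\theta$ until none remain. At the end all indices are stable, and the total cost is $O(m\log^2\kappa\,\log\Delta)$ arithmetic operations.*

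*Proof.* A downward move leaves its own ratio at most $\beta$ and does not increase any other ratio. So the second phase preserves $q_i\le\theta$ for all $i$. By Proposition 1, each index travels at most $R$ upward and at most $2R$ downward. Maintain the row sums, the column sums, and a list of unstable indices. A move of $i$ by $k$ then costs $O(|k|+\deg i)$ operations, for a total of $O(mR)$. ∎

## 4 Conclusion

The near-linear guarantee for Osborne's algorithm does not extend to the cyclic Parlett–Reinsch implementation, even on zero-one matrices of bounded degree. The worst case there is $n^{\Theta(\log n)}$ cycles. Both bounds come from the same quantity, namely the size of the scaling factors that the algorithm can build.

Two questions remain. The first is whether the factor $\log\Delta$ in Theorem 2 is necessary. For general zero-one matrices, our bounds leave the worst case between $n^{\Omega(\log n)}$ and $n^{O(\log^2n)}$. The second is whether the lower bound extends to random orders, since our simulation depends on the cyclic order.

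## Appendix A: The $\ell_1$ Imbalance

We prove Theorem 3 by attaching to the node $\mathsf f_1$ a chain of increasingly heavy indices, each close to moving. The chain carries most of the imbalance until the counter finishes. Its indices then move one after another, and it becomes symmetric.

**Construction.** The node $\mathsf f_1$ is node $10$. Put $\lambda=\delta^{11}$. Choose a rational $\gamma>0$ such that

$$
q^-:=\frac{3+\gamma\beta}{3+\gamma/\beta}<\theta<q^+:=\frac{2+\beta+\gamma\beta}{3+\gamma/\beta}.
$$

This is possible because $q^-$ increases continuously from $1$ to $\beta^2$ as $\gamma$ grows, and $q^+>q^-$.

Let $Q=\lceil C'\sqrt K\rceil$ for a large constant $C'$. Extend the frame by a path $g'_0=g_{-F},g'_1,\dots,g'_{Q-1}$, joining $g'_{k-1}$ and $g'_k$ in both directions with weight $Z^22^k$. Add indices $z_1,\dots,z_Q$. For $1\le k<Q$, set

$$
B(z_k,z_{k+1})=B(z_{k+1},z_k)=2^k\lambda,
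$$

$$
B(g'_k,z_k)=2^{k-1}\lambda\gamma\beta,\qquad B(z_k,g'_k)=2^{k-1}\lambda\gamma/\beta .
$$

Finally set $B(a_{10},z_1)=B(z_1,g'_0)=\lambda$. All new indices have $w=0$ and are visited last in each cycle.

**The counter is unaffected.** As long as every $u(z_k)$ lies in $\{0,1\}$, the frame remains stable for large $Z$. The edge $a_{10}\to z_1$ adds at most $\delta^{11}$ to the field seen by $a_{10}$ in (4) and in Lemma 4. Node $10$ is a gate with no edge except the one to its parent, and all our estimates allowed for three further edges of this weight. The new edge also does not increase $w_{\rm out}$ in Lemma 4(b). Thus Lemmas 3–5 continue to hold for the old indices.

**The chain.** Until $\mathsf f_1$ turns on, we have $u(a_{10})\le w(a_{10})$. During this time $z_1$ has ratio in $[2/3,q^-]$, the indices $z_2,\dots,z_{Q-1}$ have ratio $q^-$, and $z_Q$ has ratio $1$. None of them moves.

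When $\mathsf f_1$ turns on, $a_{10}$ moves by $+1$ and stays there. Regard $a_{10}$ as the predecessor of $z_1$. Once the predecessor of $z_k$ has moved by $+1$, the ratio of $z_k$ lies in $[q^+,\beta^2]$. So $z_k$ moves by $+1$ at its next visit.

After that move, the ratio of $z_k$ is at least $1/\beta$, and it can only increase as its successor moves. When its successor (if any) has also moved, the ratio is $1$ for $k\ge2$, and $(3+\gamma)/(2+\beta+\gamma)<1$ for $k=1$. Hence each $z_k$ moves exactly once. The algorithm stops by Theorem 2, and it cannot stop before all these moves have occurred. At that point all the new edges, other than $a_{10}\to z_1$ and $z_1\to g'_0$, form a symmetric matrix.

**The imbalance.** The entries outside this symmetric part sum to $2^{O(\sqrt K)}$, both at $u=0$ and at termination. Choose $C'$ so that both sums are at most $2^{Q/2}$. The new frame edges never change and $\varphi$ is nonincreasing, so $\varphi=\Theta(2^Q)$ throughout.

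Before $\mathsf f_1$ turns on, the index $z_{Q-1}$ has

$$
c-r=2^{Q-2}\lambda\gamma(\beta-1/\beta)=\Omega(2^Q).
$$

The imbalance therefore exceeds a constant $\epsilon_0>0$ during the first $2^K$ cycles. At termination the symmetric part contributes nothing to $r-c$, so the imbalance is $O(2^{-Q/2})$.

The enlarged matrix still has bounded degree and boundedly many ratios between entries at a common index. Each of its entries is still a product of $O(\sqrt K)$ factors from a fixed finite set. We may therefore lift it as in the proof of Theorem 1, and Lemma 6 preserves the imbalance. With $K$ a small constant times $\log^2n$, we have $2^{-Q/2}=n^{-\Omega(1)}$, which proves Theorem 3. ∎
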